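# Limits of Generalized Approximate Message Passing for Non-Convex Optimization with Random Linear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rangan's generalized approximate message passing (GAMP) algorithm allows a free choice of two scalar functions in every iteration. We ask how much this freedom can achieve in non-convex optimization. We consider undamped GAMP with scalar variances, large i.i.d. Gaussian matrices, and any number of iterations that does not grow with the dimension.

For MAP estimation over a bounded input set with a smooth output likelihood, under non-degeneracy conditions, no choice of functions approaches the optimum unless the stable fixed points of max-sum state evolution already do. Any GAMP output whose value exceeds theirs by a fixed amount can be improved by one greedy pass, with a margin independent of the functions and of the number of iterations. In particular, for a finite input alphabet in Gaussian noise, GAMP cannot find even an approximate coordinatewise maximum, at any measurement ratio and any positive noise level.

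We also determine the exact capacity of GAMP for approximately fitting random labels with margin $\kappa$. For binary weights it is zero. For spherical weights it is given by a one-dimensional obstacle problem. It equals Gardner's capacity for $\kappa\ge0$ and is asymptotic to $e/(2\Phi(\kappa))$ as $\kappa\to-\infty$, where $\Phi$ is the standard normal distribution function.

## I. Introduction

Suppose that a vector $\mathbf x\in\mathbb R^n$ is mixed by a known matrix $\mathbf A\in\mathbb R^{m\times n}$, and that each component of $\mathbf z=\mathbf{Ax}$ produces a noisy output $y_i$. Maximum a posteriori (MAP) estimation of $\mathbf x$ amounts to maximizing

$$F(\mathbf v)=\frac1n\Big[\sum_{j=1}^n f_{\rm in}(v_j)+\sum_{i=1}^m f_{\rm out}\big((\mathbf{Av})_i,y_i\big)\Big],\tag{1}$$

where $f_{\rm in}$ is a log prior and $f_{\rm out}$ is a log likelihood.

Rangan [1] introduced GAMP for problems of this type. It alternates multiplications by $\mathbf A$ and $\mathbf A^T$ with scalar functions $g_{\rm in}$ and $g_{\rm out}$. One choice of these functions, max-sum GAMP, is designed for (1). However, the state evolution (SE) analysis in [1] covers arbitrary Lipschitz functions that change with the iteration, and it requires no convexity. When the max-sum functions fail on a non-convex problem, one might therefore hope to succeed by smoothing, annealing, randomizing or learning them. This paper determines the limits of all such modifications.

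- *Optimality forces the max-sum functions.* For bounded inputs and smooth, non-degenerate likelihoods, a sequence of GAMP algorithms can approach coordinatewise optimality only by approaching stable fixed points of max-sum SE. This gives Theorem 1. It holds even if the scalar functions are shown the true signal.
- *A gap at all parameter values.* In Gaussian noise, finite alphabets and box-constrained $\ell_p$ penalties with $0<p<1$ admit no such fixed point. Every GAMP output then misses the optimum by a uniform margin, and one pass of local search improves it.
- *An exact capacity.* For fitting random labels, we find the precise measurement ratios at which some GAMP algorithm succeeds (Theorem 2).

Throughout, $\mathbf A$ is i.i.d. Gaussian, the algorithm is undamped and has scalar variances, and the number of iterations is arbitrary but fixed as $n\to\infty$.

### A. Prior Work

Rigorous SE analysis rests on the conditioning method of Bolthausen [2] and Bayati and Montanari [3]. It extends to algorithms whose scalar functions remember all earlier iterates [4], [5]. For Bayesian estimation, Celentano, Montanari and Wu [6] showed that this memory is of no use: sum-product GAMP is optimal among first-order methods. Our results show that the situation is different for MAP optimization.

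Fixed points of max-sum GAMP are critical points of (1) [7]. For a fixed nonlinearity, Bolthausen [2] related convergence of the iteration to the de Almeida–Thouless stability condition [8]. Vilucchio et al. [9] combined such a condition with Gordon's inequality to prove replica formulas for non-convex generalized linear models. Theorem 1 goes in the converse direction. Its main tool, Lemma 2, extends Bolthausen's correlation argument to arbitrary time-varying functions, uniformly in the number of iterations.

The known lower bounds for message passing in optimization use overlap gaps [10], [11]. They apply equally to algorithms with memory, so they cannot separate GAMP from those algorithms. Memory is used by incremental message passing [12]–[15] and by reinforcement heuristics [16]. To our knowledge, it had not been proved that no choice of memoryless functions can replace it. The achievability parts of our theorems use the standard fixed-point construction of [2], [14]. The new content is in the converses.

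### B. Outline

Section II gives examples and Section III defines the class of algorithms. Section IV states the main result, which is specialized in Section V. Section VI treats classification. The appendices contain the proofs.

## II. Examples and Applications

*Gaussian noise.* For $y=z+w$ with $w\sim\mathcal N(0,\tau^w)$ and $\tau^w>0$, we have $f_{\rm out}(z,y)=-(y-z)^2/(2\tau^w)$. Our assumptions also allow smooth non-concave likelihoods such as $-\log(1+(y-z)^2)$. Neither $f_{\rm in}$ nor $f_{\rm out}$ has to match the true distributions.

*Discrete inputs.* If $f_{\rm in}$ is finite only on $\{-1,1\}$, maximizing (1) is jointly optimal multiuser detection.

*Sparse inputs.* Non-convex compressed sensing uses $f_{\rm in}(x)=-c|x|^p$ with $0<p<1$, or $f_{\rm in}(x)=-c\mathbf 1_{\{x\ne0\}}-c'x^2$, where $c,c'>0$. We restrict these to a box $[-B,B]$ of any size.

## III. GAMP with Arbitrary Scalar Functions

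### A. The Class of Algorithms

Let $a_{ij}$ be i.i.d. $\mathcal N(0,1/n)$ and let $m/n\to\delta\in(0,\infty)$. The pairs $(x_j,q_j)$ and the noises $w_i$ are independent copies of sub-Gaussian vectors $(X,Q)$ and $W$, and are independent of $\mathbf A$. The outputs are $y_i=h(z_i,w_i)$ with $h$ Lipschitz. We assume either $\mathbb EX^2=1$ or $X=0$, the latter being the case of no signal. Let $Z\sim\mathcal N(0,\mathbb EX^2)$ be independent of $W$, and put $Y=h(Z,W)$. To allow randomization, $Q$ and $W$ each contain an independent uniform coordinate that the model does not use.

A *GAMP algorithm* starts from $\mathbf s(-1)=0$ and a Lipschitz componentwise function $\hat{\mathbf x}(0)$ of $(\mathbf x,\mathbf q)$. It iterates

$$\begin{aligned}\mathbf p(t)&=\mathbf A\hat{\mathbf x}(t)-\tau(t)\mathbf s(t-1),&\mathbf s(t)&=g_{\rm out}(t,\mathbf p(t),\mathbf z,\mathbf w),\\ \mathbf r(t)&=\mathbf A^T\mathbf s(t)+\gamma(t)\hat{\mathbf x}(t),&\hat{\mathbf x}(t+1)&=g_{\rm in}(t,\mathbf r(t),\mathbf x,\mathbf q),\end{aligned}\tag{2}$$

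where $\gamma(t)=-\frac1n\sum_i\partial_pg_{\rm out}$ and $\tau(t+1)=\frac1n\sum_j\partial_rg_{\rm in}$. It returns $\hat{\mathbf x}=\hat{\mathbf x}(T)$.

Neither $T$ nor the functions depend on $n$. The functions are Lipschitz and continuously differentiable, with no common bound on their Lipschitz constants. To permit rounding, the last $g_{\rm in}$ may instead be any bounded function that is continuous almost everywhere under the limiting law of its arguments.

Up to scaling, (2) is Algorithm 2 of [1], with $\gamma=1/\tau^r$ and $\mathbf r=\hat{\mathbf r}/\tau^r$. We have enlarged the class by giving the functions *oracle access* to $x_j$, $z_i$ and $w_i$. This only strengthens the impossibility results.

### B. A Greedy Pass

Primes on $f_{\rm out}$ denote derivatives in $z$. Given $\hat{\mathbf x}$, put

$$\mathbf u=f_{\rm out}'(\mathbf A\hat{\mathbf x},\mathbf y),\qquad\gamma_0=-\frac1n\sum_if_{\rm out}''((\mathbf A\hat{\mathbf x})_i,y_i),\qquad\mathbf H=\mathbf A^T\mathbf u+\gamma_0\hat{\mathbf x}.$$

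Up to a constant and a negligible error, $nF$ as a function of coordinate $j$ alone is

$$f_{\rm in}(x)+H_jx-\gamma_0x^2/2.\tag{3}$$

A *greedy pass of rate* $\theta$ replaces each $\hat x_j$, independently with probability $\theta$, by a maximizer of (3). It costs two matrix-vector products and uses no oracle. It is not a step of the form (2), because $\mathbf A\hat{\mathbf x}$ depends on both $\mathbf p(T)$ and $\mathbf p(T-1)$.

## IV. Asymptotic Analysis

### A. Assumptions

**(A1)** The function $f_{\rm in}$ is bounded and upper semicontinuous on a compact set $\mathcal X\subset\mathbb R$ with at least two points, and equals $-\infty$ elsewhere. It is not constant on any nontrivial interval contained in $\mathcal X$.

**(A2)** The function $f_{\rm out}$ has bounded continuous partial derivatives of orders two and three, and

$$\operatorname{sign}(z)f_{\rm out}'(z,y)\le C(1+|y|).\tag{4}$$

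With positive probability $f_{\rm out}'(\cdot,Y)$ is not constant. There is no $\alpha\in\mathbb R$ such that $f_{\rm out}'(\alpha Z,Y)=0$ almost surely.

Given the smoothness, (4) holds whenever $f_{\rm out}$ is concave or uniformly Lipschitz in $z$. The last condition in (A2) says that no multiple of the signal fits the data exactly. The examples of Section II satisfy these assumptions in Gaussian noise.

### B. Fixed Points of Max-Sum State Evolution

Let $R$ and $G$ be standard Gaussians independent of the other variables. Given real $\alpha,a,\gamma$ and positive $\sigma,\lambda,\tau$, put $r=aX+\lambda R$ and $P=\alpha Z+\sigma G$. The max-sum functions of [1] give

$$\begin{aligned}\hat X&=\arg\max_x\,\{f_{\rm in}(x)+rx-\gamma x^2/2\},\\ \hat Z&=\arg\max_z\,\{f_{\rm out}(z,Y)-(z-P)^2/(2\tau)\},\qquad S=(\hat Z-P)/\tau.\end{aligned}\tag{5}$$

The SE fixed-point equations are

$$\begin{aligned}\alpha&=\mathbb E[X\hat X],&\sigma^2&=\mathbb E\hat X^2-\alpha^2,&\tau&=\mathbb E[R\hat X]/\lambda,\\ a&=\delta\mathbb E[ZS]+\gamma\alpha,&\lambda^2&=\delta\mathbb ES^2,&\gamma&=-\delta\mathbb E[GS]/\sigma.\end{aligned}\tag{6}$$

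We call a solution *stable* if $\mathcal X$ is an interval, both objectives in (5) are strictly concave, their maximizers are locally absolutely continuous in $r$ and $P$, and

$$\delta\,\mathbb E[(\partial_PS)^2]\,\mathbb E[(\partial_r\hat X)^2]\le1.\tag{7}$$

This is the de Almeida–Thouless condition. The *value* of a solution is

$$\mathbb Ef_{\rm in}(\hat X)+\delta\,\mathbb Ef_{\rm out}(\hat Z,Y).\tag{8}$$

Let $F_*$ be the supremum of the values of stable solutions, with $F_*=-\infty$ if there are none.

### C. Main Result

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon>0$.*

*(a) There are $\eta,\theta>0$, depending only on the model and $\varepsilon$, with the following property. For every GAMP algorithm with output in $\mathcal X^n$, with probability tending to one, either $F(\hat{\mathbf x})\le F_*+\varepsilon$, or a greedy pass of rate $\theta$ increases $F$ by at least $\eta$ in expectation over its own randomness. In particular,*

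$$F(\hat{\mathbf x})\le\max\Big\{F_*+\varepsilon,\ \max_{\mathbf v}F(\mathbf v)-\eta\Big\}.$$

*(b) Some GAMP algorithm achieves $F(\hat{\mathbf x})\ge F_*-\varepsilon$ with probability tending to one. It uses oracle access, unless $X=0$.*

Thus, if $\max F$ converges in probability to a constant, the class (2) approaches that constant if and only if it equals $F_*$. Part (a) does not assume that the algorithm converges.

The proof has two ingredients. First, coordinatewise optimality forces the last two iterates to be nearly collinear once their signal components are removed. Second, no schedule can end with two nearly collinear iterates at an unstable pair of functions. Viewed backwards in time, instability makes the differences between iterates shrink geometrically. The schedule would then have been nearly stationary from its first step, which is impossible.

## V. Special Cases

**Corollary 1.** *Assume (A1) and (A2). Suppose that one of the following holds:*

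1. *$\mathcal X$ is not an interval, for example because it is finite.*
2. *$f_{\rm in}$ is one of the box-constrained sparse penalties of Section II.*
3. *$f_{\rm out}=-(y-z)^2/(2\tau^w)$, and $f_{\rm in}''>\delta/\tau^w$ at some interior point of $\mathcal X$.*

*Then there is $\eta>0$ such that every GAMP algorithm satisfies $F(\hat{\mathbf x})\le\max F-\eta$ with probability tending to one.*

*Proof.* It suffices to show that $F_*=-\infty$. Case 1 is immediate. In case 2, $f_{\rm in}(x)-\gamma x^2/2$ fails to be concave near zero for every $\gamma$. In case 3, $S=(Y-P)/(\tau^w+\tau)$, so (6) gives $\gamma=\delta/(\tau^w+\tau)<\delta/\tau^w$, and concavity fails again. ∎

Cases 1 and 2 place no restriction on $\delta$. Case 3 includes truncated Gaussian mixtures with one sufficiently narrow component. The corollary concerns the objective (1), and is consistent with the optimality of sum-product GAMP for estimation error in [6].

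## VI. Classification Example

Consider fitting independent random labels with margin $\kappa\in\mathbb R$. After the labels are absorbed into the rows of $\mathbf A$, the problem is to find $\mathbf v$ with $\|\mathbf v\|^2=n$ and $(\mathbf{Av})_i\ge\kappa$ for all $i$. Here $X=0$, so there is no oracle.

We say that GAMP *solves the spherical problem* if, for every $\varepsilon>0$, some GAMP algorithm satisfies

$$\big|\|\hat{\mathbf x}\|^2/n-1\big|\le\varepsilon,\qquad\#\{i:(\mathbf A\hat{\mathbf x})_i<\kappa-\varepsilon\}\le\varepsilon m$$

with probability tending to one. For the *binary problem* we also require $\hat{\mathbf x}\in\{-1,1\}^n$. Define

$$\frac1{\delta_{\rm GAMP}(\kappa)}=\min_{k:\ k(g)\ge\kappa-g\ \forall g}\ \max\big\{\mathbb Ek(G)^2,\ \mathbb Ek'(G)^2\big\},\tag{9}$$

where $k$ ranges over locally absolutely continuous functions. The minimum exists by weak compactness in the Gaussian Sobolev space.

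**Theorem 2.**

*(a) GAMP does not solve the binary problem for any $\delta>0$ and $\kappa\in\mathbb R$.*

*(b) GAMP solves the spherical problem if and only if $\delta\le\delta_{\rm GAMP}(\kappa)$.*

*(c) We have $\delta_{\rm GAMP}(\kappa)\le1/\mathbb E(\kappa-G)_+^2$, with equality exactly when $\kappa\ge0$. As $\kappa\to-\infty$,*

$$\delta_{\rm GAMP}(\kappa)=(1+o(1))\,\frac{e}{2\Phi(\kappa)}.$$

The bound in (c) is Gardner's formula [17], which is the true capacity for $\kappa\ge0$. As $\kappa\to-\infty$, Montanari, Zhong and Zhou [18] showed that the true capacity is asymptotic to $\log|\kappa|/\Phi(\kappa)$, and that a linear program succeeds up to $(1+o(1))/\Phi(\kappa)$. In the approximate sense used here, the best GAMP algorithm exceeds the latter by the factor $e/2$ and no more.

Part (a) is not a consequence of computational hardness. Polynomial-time algorithms solve the binary problem exactly at $\kappa=0$ for small $\delta$ [19].

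## Conclusions and Future Work

Under (A1) and (A2), the freedom to choose scalar functions does not extend the range of MAP problems that GAMP can solve beyond those solved by stable max-sum fixed points. For random classification, the same stability condition gives the exact capacity of the class.

The margin $\eta$ comes from compactness, and we have no explicit bound on it. We have not treated unbounded input sets in Theorem 1, componentwise variances, or a number of iterations that grows with $n$. Damping introduces memory and lies outside our class. It would be interesting to know how the achievable value grows with the number of iterates that each node can store.

## Appendix A: State Evolution

We use the standard SE theorem for Lipschitz message passing with memory [4]–[6], in the following form. Convergence means convergence in probability of joint empirical laws in Wasserstein-2 distance, on the input and output sides separately.

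To square-integrable input variables $V$ with $\mathbb E[XV]=0$, attach centered jointly Gaussian output variables $G(V)$, independent of $(Z,W)$. To square-integrable output variables $S$, attach centered jointly Gaussian input variables $R(S)$, independent of $(X,Q)$. Their covariances are

$$\mathbb E[G(V)G(V')]=\mathbb E[VV'],\qquad\mathbb E[R(S)R(S')]=\delta\mathbb E[SS'].\tag{10}$$

**Lemma 1 (state evolution).** *The vectors $\hat{\mathbf x}(t),\mathbf s(t)$ converge to variables $\hat X(t),S(t)$. These are obtained by applying the scalar functions to the limits*

$$\mathbf p(t)\to\alpha_tZ+G(\hat X(t)-\alpha_tX),\qquad\mathbf r(t)\to a_tX+R(S(t)),$$

*where $\alpha_t=\mathbb E[X\hat X(t)]$ and $a_t$ is a constant. If $\mathbf u$ is a Lipschitz $C^1$ componentwise function of $(\mathbf z,\mathbf w,\mathbf p(0),\dots,\mathbf p(T))$ with limit $u$, then jointly*

$$\mathbf A^T\mathbf u\to R(u)+\delta\mathbb E[Zu]X+V_u.$$

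*Here $V_u$ is the element of the span of the $\hat X(t)-\alpha_tX$ such that $\mathbb E[V_uV]=\delta\mathbb E[uG(V)]$ for all $V$ in that span.*

The last two terms are the Onsager terms, rewritten by Stein's lemma.

Scale the sequence $\hat X(0)-\alpha_0X,\ S(0),\ \hat X(1)-\alpha_1X,\dots$ to unit second moment, and call the result $U_0,U_1,\dots,U_{2T}$. Then $U_0$ depends only on $(X,Q)$. Each later $U_i$ depends on the side variables, $(X,Q)$ or $(Z,W)$, and on *one* standard Gaussian $N_i$. For $i,j\ge1$ of equal parity,

$$\mathbb E[N_iN_j]=\mathbb E[U_{i-1}U_{j-1}].\tag{11}$$

A variable that vanishes can be replaced by an independent random sign, whose Gaussian the next variable ignores. In the same way we can prepend steps, so we assume $T\ge3$.

Count backwards from the end. Let $V_1,V_2,V_3$ be the last three input variables, and let $S_1,S_2,S_3$ be the last three output variables, rescaled so that $\delta\mathbb ES_i^2=1$. Put $G_i=G(V_i)$ and $R_i=R(S_i)$. Then **$V_i$ depends on $R_i$, and $S_i$ depends on $G_{i+1}$**. The limits of $\hat{\mathbf x}$ and $\mathbf A\hat{\mathbf x}$ are

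$$\hat X=\alpha X+\sigma V_1,\qquad\hat Z=\alpha Z+\sigma G_1+\rho S_1,\qquad\rho=\mathbb E[R_1\hat X].\tag{12}$$

Under (A2), let $u=f_{\rm out}'(\hat Z,Y)$, $R_u=R(u)$ and $\gamma_0=-\delta\mathbb Ef_{\rm out}''(\hat Z,Y)$. For $V$ orthogonal to $V_2$, Stein's lemma gives $\delta\mathbb E[uG(V)]=-\gamma_0\sigma\mathbb E[VV_1]$. Hence $V_u+\gamma_0\sigma V_1$ is a multiple of $V_2$, and the field $\mathbf H$ converges to

$$H=R_u+a_0X+bV_2,\tag{13}$$

$$a_0=\delta\mathbb E[Zu]+\gamma_0\alpha,\qquad b=\delta\mathbb E[uG_2]+\gamma_0\sigma\mathbb E[G_1G_2].\tag{14}$$

Equations (12)–(14) remain valid with a final rounding step. To see this, approximate the rounding function in $L^2$ by smooth functions and use $\|\mathbf A\|=O(1)$.

## Appendix B: Stability for Arbitrary Schedules

Consider any sequence of GAMP algorithms, possibly with $T\to\infty$. In this appendix, limits are taken along this sequence, after $n\to\infty$, and we pass to subsequences freely.

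### A. Collinear Iterates

Expand $U_i$ in Hermite polynomials of $N_i$, with coefficients depending on the side variables. Let $e_{ik}\ge0$ be the $L^2$ norm of the component of degree $k$. Then $e_i=(e_{ik})_{k\ge0}$ is a unit vector. For a variable at a fixed distance from the end of the algorithm, define

$$D_L(U_i)=\lim\sum_k\min(k,L)\,e_{ik}^2,\qquad D(U_i)=\sup_LD_L(U_i)\in[0,\infty].$$

We use the same notation for $V_i$ and $S_i$.

**Lemma 2.** *Let $I$ be at a fixed distance from the end. If $|\mathbb E[U_IU_{I-2}]|\to1$, then $D_L(U_I)D_L(U_{I-1})\le1$ for every $L$.*

*Proof.* Put $d_i=1-|\mathbb E[U_iU_{i-2}]|$ for $i\ge2$, and $d_1=1$. By (11), orthogonality of Hermite polynomials and Cauchy–Schwarz,

$$1-d_i\le\sum_ke_{ik}e_{i-2,k}(1-d_{i-1})^k.$$

For $i=2$ this holds because $U_0$ has only a component of degree zero. Using $1-(1-d)^k\ge\min(k,L)\,d/(1+Ld)$, we obtain

$$d_i\ge\frac12\|e_i-e_{i-2}\|^2+\frac{d_{i-1}}{1+Ld_{i-1}}\sum_k\min(k,L)\,e_{ik}e_{i-2,k}.\tag{15}$$

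Let $i^*\in\{I,I-1\}$ have the parity of $i$, and put $M_i=\sum_k\min(k,L)e_{i^*k}^2$. Suppose that the conclusion fails. Since $M_i\le L$, there are $\epsilon,\nu\in(0,1)$ such that, far enough along the sequence,

$$(M_I-4L\epsilon)(M_{I-1}-4L\epsilon)\ge1+\nu,\qquad M_i-4L\epsilon\ge1/(2L).$$

Assume for some $i\ge2$ that

$$\|e_i-e_{i^*}\|\le\epsilon,\qquad d_i\le\epsilon^2/2.\tag{16}$$

By (15), $\|e_i-e_{i-2}\|\le\sqrt{2d_i}\le\epsilon$. The sum in (15) is therefore at least $M_i-3L\epsilon$. Rearranging (15) gives

$$d_{i-1}\le d_i/(M_i-4L\epsilon).$$

As long as (16) persists, it follows that $d_{I-j}\le2Ld_I(1+\nu)^{-\lfloor j/2\rfloor}$. When $d_I$ is small enough, these bounds give $\sum_j\sqrt{2d_{I-j}}\le\epsilon$, regardless of $I$. This implies (16) at the next lower index. Backward induction thus reaches $i=2$ and gives $d_1\le2Ld_I$. Since $d_1=1$ and $d_I\to0$, this is a contradiction. ∎

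Under the hypothesis of Lemma 2, if one of $D(U_I),D(U_{I-1})$ is positive, the other is finite. If both are positive, their product is at most one.

### B. Limits of Algorithms

The scalar functions may oscillate faster and faster along the sequence, so we take limits of conditional laws. Assume that the scalars in (12)–(14) and the variance of $R_u$ are bounded. For Theorem 2, the quantities involving $u$ are simply omitted. Pass to a subsequence along which all these scalars and all covariances of the Gaussians converge.

The *input environment* consists of $X$ and the conditional law of $(R_u,R_1,R_2,R_3,V_1,V_2,V_3)$ given $(X,Q)$. The *output environment* consists of $(Z,Y)$ and the conditional law of $(G_1,G_2,G_3,S_1,S_2)$ given $(Z,W)$. These random elements are tight because second moments are bounded. By Skorokhod's theorem, we may assume that they converge almost surely.

We keep the same letters for the limiting variables. Call two standard Gaussians *collinear* if their correlation is $\pm1$. In almost every limiting environment, each variable $U$ and its Gaussian $N$ have the following properties.

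**(P1)** The pair $(N,U)$ is independent of the components of the other Gaussians orthogonal to $N$.

**(P2)** Let $(N,U)$ and $(N',U')$ be on the same side, with $N,N'$ not collinear. Their joint law has a positive density with respect to the product of their laws. They are jointly independent of the Gaussian components orthogonal to both $N$ and $N'$.

Both properties hold before the limit. The density in (P2) is the Gaussian Mehler kernel in $(N,N')$. They pass to the limit because regression coefficients converge and the kernel converges locally uniformly.

By (10), a linear relation among limiting Gaussians implies the same almost sure relation among the variables that index them. Expectations such as $\mathbb E[uG_2]$ converge by uniform integrability. Hence (12)–(14) also hold in the limit.

**Lemma 3.** *Let $U$ be normalized as in (11). If $D(U)<\infty$, then in almost every limiting environment $U=\psi(N)$ for a locally absolutely continuous function $\psi$. Averaged over environments, $\mathbb E\psi'(N)^2\le D(U)$. In particular, if $D(U)=0$, then $U$ is constant in almost every environment.*

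*Proof.* Take two copies $U,\tilde U$ with the same side variables, whose Gaussians have correlation $c\in(0,1)$. For $L\ge1/(1-c)$, we have $1-c^k\le(1-c)\min(k,L)$. By Fatou's lemma, in the limit,

$$\mathbb E(U-\tilde U)^2\le2(1-c)D(U).$$

As in (P2), the limiting copies are independent given their Gaussians and the environment. Let $\psi(N)$ be the conditional mean of $U$ given $N$ and the environment, and let $\bar e_k$ be its Hermite norms. The left side equals

$$2\mathbb E(U-\psi(N))^2+2\sum_k\bar e_k^2(1-c^k).$$

Divide by $1-c$ and let $c\uparrow1$. This gives $U=\psi(N)$ and $\mathbb E\psi'(N)^2=\sum_kk\bar e_k^2\le D(U)$. ∎

### C. Achievability

**Lemma 4.** *Let $V=f(R,X,Q)$ and $S=g(G,Z,W)$ satisfy $\mathbb EV^2=\delta\mathbb ES^2=1$, $\mathbb E[XV]=0$ and $\delta\mathbb E(\partial_Gg)^2\,\mathbb E(\partial_Rf)^2\le1$. There is a sequence of GAMP algorithms whose last two normalized functions converge in $L^2$ to $g$ and $f$, with $\mathbb E[G_1G_2]\to1$.*

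*Proof.* Let $\xi$ be an independent random sign. Alternate the functions $g$ and $\sqrt{1-\epsilon}f+\sqrt\epsilon\,\xi$. By (11), the correlation of consecutive input variables evolves under a power series with nonnegative coefficients. This series fixes $1$ and has slope at most $1-\epsilon$ there. The correlation therefore tends to one.

Using $f$ in the last step gives $\mathbb E[G_1G_2]\to\sqrt{1-\epsilon}$. Now let $\epsilon\downarrow0$. For each finite $T$, the functions can be approximated in $L^2$ by smooth Lipschitz functions, and (11) is continuous under this approximation. ∎

## Appendix C: Proof of Theorem 1

### A. Gain of the Greedy Pass

Let $\Lambda(H)$ be the set of maximizers of $f_{\rm in}(x)+Hx-\gamma_0x^2/2$. This correspondence is nondecreasing, has a closed graph, and is single-valued outside a countable set. It tends to $\max\mathcal X$ as $H\to\infty$ and to $\min\mathcal X$ as $H\to-\infty$.

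Define the *defect* of $x$ as the maximum of this expression minus its value at $x$. The defect is nonnegative and lower semicontinuous in $(x,H,\gamma_0)$. Let $\mathcal D_n$ be the average defect of the coordinates of $\hat{\mathbf x}$.

Let $\Delta_j$ be the proposed change in coordinate $j$, and let $B_j\sim{\rm Bernoulli}(\theta)$ indicate whether it is made. The $\Delta_j$ are bounded. The pass changes $\mathbf A\hat{\mathbf x}$ by $\boldsymbol\mu+\boldsymbol\zeta$, where $\boldsymbol\mu=\theta\mathbf A\boldsymbol\Delta$ and $\zeta_i=\sum_ja_{ij}(B_j-\theta)\Delta_j$. The $i$th output term of $nF$ changes by

$$u_i(\mu_i+\zeta_i)+\tfrac12f_{\rm out}''\zeta_i^2+O(|\zeta_i|^3+|\mu_i\zeta_i|+\mu_i^2).$$

With probability tending to one, $\|\mathbf A\|\le C$, $\max|a_{ij}|=o(1)$, and the matrix $(a_{ij}^2-1/n)$ has operator norm $o(1)$. On this event $\|\boldsymbol\mu\|^2/n\le C\theta^2$. Taking expectations over the $B_j$, we also have $\mathbb E\zeta_i^4\le C\theta^2+o(1)$ and

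$$\frac1n\sum_if_{\rm out}''\,\mathbb E\zeta_i^2=-\theta(1-\theta)\gamma_0\|\boldsymbol\Delta\|^2/n+o(1).$$

After adding the input terms, the expected gain is at least

$$\theta\mathcal D_n-C\theta^{3/2}-o(1),\tag{17}$$

where $C$ depends only on the model.

By semicontinuity, $\mathcal D_n$ is asymptotically at least the expected defect under SE, and $F(\hat{\mathbf x})$ is asymptotically at most the value (8) evaluated at (12). Part (a) therefore follows from (17) and the next lemma, which bounds the expected defect away from zero whenever the value exceeds $F_*+\varepsilon/2$.

**Lemma 5.** *If the expected defects of a sequence of GAMP algorithms tend to zero, then along a subsequence the laws of $(X,\hat X)$ and $(Z,Y,\hat Z)$ converge to those of a stable solution of (6). The upper limit of the values along this subsequence is at most the value of that solution.*

### B. Proof of Lemma 5

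Since $\mathcal X$ is bounded, so are the scalars in (12)–(14) and $\mathbb Eu^2$. Take the limit of Appendix B. By lower semicontinuity,

$$\hat X\in\Lambda(H)\quad\text{almost surely.}\tag{18}$$

We will use the following consequence of (14) and Stein's lemma.

**(P3)** Suppose that, in almost every output environment, the function $z\mapsto f_{\rm out}'(z+\rho S_1,Y)$ is the same for almost all values of $S_1$. Then $b=0$.

**Step 1: $\rho\ne0$, and hence $\sigma>0$.** Suppose that $\rho=0$. Then $b=0$ by (P3). By (A2), $u=f_{\rm out}'(\alpha Z+\sigma G_1,Y)$ is not almost surely zero, so $R_u\ne0$. By (18), in each environment $\hat X$ is a nonconstant nondecreasing function of $R_u$. Thus $\mathbb E[R_u\hat X]>0$. But (P1) gives $\mathbb E[R_u\hat X]=\rho\,\mathbb E[R_uR_1]=0$, a contradiction.

**Step 2: $R_u\in\operatorname{span}(R_1,R_2)$.** Let $N$ be the component of $R_u$ orthogonal to this span, and suppose that $N\ne0$. By (P1), $N$ is independent of $\hat X$. It is also independent of $H-N$. Conditioning on $N>M$ and letting $M\to\infty$ thus sends $H$ to $+\infty$ in probability without changing the law of $\hat X$. By (18), $\hat X=\max\mathcal X$ almost surely. The same argument gives $\hat X=\min\mathcal X$, contradicting (A1).

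**Step 3: $R_u$ is a multiple of $R_1$.** Otherwise $R_1,R_2$ are not collinear and $R_u=\lambda_1R_1+\lambda_2R_2$ with $\lambda_2\ne0$. Consequently

$$f_{\rm out}'(\alpha Z+\sigma G_1+\rho S_1,Y)=\lambda_1S_1+\lambda_2S_2.\tag{19}$$

We derive a contradiction in four parts.

*(i) The input equation.* Write $H=\lambda_1R_1+J$, where $J=\lambda_2R_2+a_0X+bV_2$. By (P2), within an environment, (18) still holds when $(R_1,\hat X)$ and $J$ are drawn independently. Call an input environment *active* if $\hat X$ is not constant in it. Active environments have positive probability by Step 1.

We claim that $J$ is constant in an active environment. If $\lambda_1=0$, this holds because two distinct points can both belong to $\Lambda(j)$ for only one $j$. If $\lambda_1\ne0$, two values $j\ne j'$ would give $\Lambda(\lambda_1r+j)=\Lambda(\lambda_1r+j')$ for almost every $r$. This is impossible for a nonconstant monotone function.

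When $\lambda_1\ne0$, this argument applies in every environment, so $\hat X$ is a nonconstant nondecreasing function of $\lambda_1R_1$. Thus

$$\lambda_1=0\quad\text{or}\quad\lambda_1\rho>0.\tag{20}$$

Constancy of $J$ also shows that $b\ne0$, and that in active environments $V_2$ is affine in $R_2$ with nonzero slope.

*(ii) $G_1\in\operatorname{span}(G_2,G_3)$.* Let $N$ be the component of $G_1$ orthogonal to this span. We claim that $N$ is independent of $(G_2,G_3,S_1,S_2)$ in each environment. If $G_2,G_3$ are not collinear, this is (P2).

If they are collinear, then $|\mathbb E[V_2V_3]|\to1$. By (i) and Lemma 3, $D(V_2)>0$. Lemma 2 then gives $D(S_2)<\infty$. So $S_2$ is a function of $G_3$ in each environment, and (P1) proves the claim.

If $N\ne0$, the claim and (19) force $f_{\rm out}'(\cdot,Y)$ to be constant almost surely, contrary to (A2).

*(iii) $G_1$ is collinear with $G_3$ but not with $G_2$.* By (ii), $G_1=c_2G_2+c_3G_3$ for some constants, so $V_1=c_2V_2+c_3V_3$. Fix an active environment. There $V_1$ is bounded and nonconstant, while $V_2$ is affine in $R_2$ and unbounded.

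Suppose that $c_2\ne0$. Then $R_2$ and $R_3$ must be collinear, since otherwise (P1) would make $c_2V_2+c_3V_3$ unbounded. So $V_1$ is a function of $(R_3,V_3)$, and $R_3$ is not collinear with $R_1$. By (P2), $V_1$ is constant, a contradiction.

Hence $c_2=0$ and $G_1=\pm G_3$. Also $G_1\ne\pm G_2$, because $V_1\ne\pm V_2$.

*(iv) The output equation.* By (iii) and (P2), (19) holds when $(G_2,S_1)$ and $(G_1,S_2)$ are drawn independently within an environment. Subtracting the equations for two typical values $s,s'$ of $S_1$ gives

$$f_{\rm out}'(z+\rho s,Y)-f_{\rm out}'(z+\rho s',Y)=\lambda_1(s-s')\quad\text{for all }z.$$

If $s\ne s'$ and $\lambda_1\rho>0$, iterating this identity shows that $f_{\rm out}'$ grows linearly as $z\to+\infty$, contrary to (4). By (20), the right side must therefore vanish. Now (P3) gives $b=0$, contradicting (i).

**Step 4: regularity.** By Step 3, $R_u=\lambda R_1$ for some $\lambda$. Hence

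$$u=f_{\rm out}'(\alpha Z+\sigma G_1+\rho S_1,Y)=\lambda S_1.\tag{21}$$

If $G_1,G_2$ were not collinear, (P1) would force $f_{\rm out}'(\cdot,Y)$ to be constant almost surely. After changing signs, we may therefore assume $G_1=G_2=G$, $V_1=V_2$ and $\lambda\ge0$.

We have $D(V_1)\ge\rho^2/\sigma^2>0$. Also $D(S_1)>0$, since otherwise Lemma 3 and (21) would again make $f_{\rm out}'$ constant. Lemma 2 gives

$$D(V_1)D(S_1)\le1.\tag{22}$$

By Lemma 3, in almost every environment $\hat X$ and $S_1$ are locally absolutely continuous functions of $R_1$ and $G$, respectively.

Put $\gamma=-\delta\mathbb E[Gu]/\sigma$, $a=\delta\mathbb E[Zu]+\gamma\alpha$ and $r=aX+\lambda R_1$. Equations (13) and (14) become

$$H=r+(\gamma_0-\gamma)\hat X.\tag{23}$$

If $\lambda=0$, then $u=0$ and $H=\gamma_0\hat X$. In an active environment, the range of $\hat X$ is a nontrivial interval. For $x,x'$ in that interval, (18) gives $|f_{\rm in}(x)-f_{\rm in}(x')|\le|\gamma_0|(x-x')^2/2$. So $f_{\rm in}$ is constant there, contrary to (A1). Thus $\lambda>0$.

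**Step 5: the input function is the max-sum function.** Fix an environment, and write $\hat X=x(r)$ and $H=H(r)$. Both functions are continuous, so (18) holds for every $r$.

The path $(x(r),H(r))$ is injective by (23), and it lies in a monotone graph. Hence $x(r)+H(r)$ is continuous and injective. It tends to $\pm\infty$ as $r\to\pm\infty$, so it is increasing. It follows that $x(r)$ and $H(r)$ are both nondecreasing.

The range of $x(r)$ contains $(\min\mathcal X,\max\mathcal X)$, so $\mathcal X$ is an interval. By (18), $f_{\rm in}(x)-\gamma_0x^2/2$ has a supporting line at every interior point. It is therefore concave and, being upper semicontinuous, continuous on $\mathcal X$.

By (23), the derivative of $f_{\rm in}(x)-\gamma x^2/2$ at $x(r)$ equals $-r$ wherever it exists. This derivative is strictly decreasing. So the first objective in (5) is strictly concave, with maximizer $x(r)$. Monotonicity of $x(r)$ also gives $\tau:=\rho/\lambda>0$.

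**Step 6: the output function is the max-sum function.** Put $P=\alpha Z+\sigma G$. By (12) and (21),

$$\hat Z-\tau f_{\rm out}'(\hat Z,Y)=P.$$

In each environment, $\hat Z$ is thus a continuous right inverse of $z\mapsto z-\tau f_{\rm out}'(z,Y)$, defined on all of $\mathbb R$. It is injective, hence monotone. It cannot have a finite limit as $P\to\pm\infty$, so it is onto.

The map $z-\tau f_{\rm out}'(z,Y)$ is therefore strictly monotone, and by (4) it is increasing. Hence the second objective in (5) is strictly concave, its maximizer is $\hat Z$, and $S=u$.

**Step 7: no second moment is lost.** Before the limit, Step 3 and (10) give $u-\lambda S_1\to0$ in $L^2$. If $\rho|S_1|>|\alpha Z+\sigma G_1|$, then $\hat Z$ and $S_1$ have the same sign, and (4) gives

$$\lambda|S_1|\le|u-\lambda S_1|+C(1+|Y|).$$

Thus $S_1^2$ is uniformly integrable along the sequence. In the limit $\delta\mathbb ES_1^2=1$, so $\lambda^2=\delta\mathbb ES^2$.

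All the equations (6) now hold. Lemma 3 and (22) give (7). The output term of (8) converges by uniform integrability, and the input term is upper semicontinuous. This proves Lemma 5 and part (a). ∎

### C. Proof of Part (b)

Given a stable solution, apply Lemma 4 to $(\hat X-\alpha X)/\sigma$ and $S/\lambda$. Its hypothesis is (7). Use the continuous maximizer in (5) as the last input function. By (12), the resulting laws of $\hat X$ and $(\hat Z,Y)$ approach those of the solution in Wasserstein-2 distance. Since $f_{\rm in}$ is continuous on $\mathcal X$ when a stable solution exists, the values converge. When $X=0$, these functions use only the fields, the outputs and independent randomness. ∎

## Appendix D: Proof of Theorem 2

*Necessity.* Suppose that GAMP solves either problem. Take a sequence of algorithms with $\varepsilon\to0$, and form the limit of Appendix B. Then $\alpha=0$, $\sigma=1$, $|\rho|\le1$, and

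$$G_1+\rho S_1\ge\kappa\quad\text{almost surely.}\tag{24}$$

By (P1), $G_1$ and $G_2$ are collinear, since otherwise the left side would have an independent Gaussian summand. Equation (24) also shows that $\rho\ne0$ and that $S_1$ is not constant within environments. Lemmas 2 and 3 give

$$D(V_1)\ge\rho^2>0,\qquad D(S_1)>0,\qquad D(V_1)D(S_1)\le1.$$

In the binary case, $V_1$ is then a continuous $\{-1,1\}$-valued function of $R_1$ in each environment. It is constant there, so $\rho=0$. This contradiction proves (a).

In the spherical case, write $\rho S_1=k(G_1)$, where $k$ depends on the environment. By (24), $k(g)\ge\kappa-g$. Fatou's lemma and Lemma 3 give

$$\delta\mathbb Ek^2\le\rho^2\le1,\qquad\delta\mathbb Ek'^2\le\rho^2D(S_1)\le1.$$

Averaging $k$ over environments preserves all three inequalities. Thus $\delta\le\delta_{\rm GAMP}(\kappa)$.

*Sufficiency.* Let $k$ attain (9), and suppose that $\delta\le\delta_{\rm GAMP}(\kappa)$. Put $\rho=(\delta\mathbb Ek^2)^{1/2}\in(0,1]$. Apply Lemma 4 to

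$$V=\rho R+\sqrt{1-\rho^2}\,\xi,\qquad S=k(G)/\rho,$$

where $\xi$ is an independent sign. The product in its hypothesis is $\delta\mathbb Ek'^2\le1$. By (12), $\hat Z$ converges in law to $G+k(G)\ge\kappa$. This proves (b).

*Comparison with Gardner's formula.* The unique feasible minimizer of $\mathbb Ek^2$ is $k_0(g)=(\kappa-g)_+$. Direct integration gives

$$\mathbb Ek_0^2-\mathbb Ek_0'^2=\kappa\,\mathbb E(\kappa-G)_+.$$

Since the minimum in (9) is attained, it equals $\mathbb Ek_0^2$ exactly when $\kappa\ge0$.

*Large negative margins.* Let $\ell=-\kappa\to\infty$, and let $\phi$ be the standard normal density, so that $\Phi(\kappa)\sim\phi(\ell)/\ell$. For an upper bound on (9), take

$$k(g)=j(\ell(\kappa-g))/\ell,\qquad j(s)=\begin{cases}e^{s-1},&s\le1,\\ s,&s\ge1.\end{cases}$$

This is feasible because $j(s)\ge s$. Substituting $g=\kappa-s/\ell$ gives

$$\mathbb Ek'^2\le\frac{\phi(\ell)}\ell\int j'(s)^2e^{-s}\,ds=\frac2e\,\frac{\phi(\ell)}\ell,\qquad\mathbb Ek^2=O(\phi(\ell)/\ell^3).$$

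For the lower bound, let $k$ attain (9). Put $g_0=\kappa-1/\ell$ and $p=\Phi(g_0)\sim\Phi(\kappa)/e$. Feasibility gives

$$\mathbb E[k(G)\mathbf 1_{\{G<g_0\}}]\ge\mathbb E[(\kappa-G)\mathbf 1_{\{G<g_0\}}]\sim2p/\ell.$$

By integration by parts, the left side equals $p\,\mathbb Ek-\int k'(g)\chi(g)\,dg$, where

$$\chi(g)=\min\{\Phi(g),p\}\,\big(1-\max\{\Phi(g),p\}\big).$$

The upper bound shows that $p\,\mathbb Ek=O(p^{3/2})=o(p/\ell)$. By Mills' ratio, the regions $g<g_0$ and $g>g_0$ each contribute $(1+o(1))p/\ell^2$ to $\int\chi^2/\phi$. Cauchy–Schwarz now gives

$$\mathbb Ek'^2\ge(1-o(1))\frac{(2p/\ell)^2}{2p/\ell^2}=(1-o(1))\frac2e\,\Phi(\kappa).$$

This matches the upper bound and proves (c). ∎
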